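# A RESOLUTION LIMIT FOR HOMOGENEOUS PRODUCT PARTITION MODELS

Claude

*Autonomous unpublished manuscript*

> Call a product partition model homogeneous if it treats blocks of equal length alike, except at the two ends of the series. We ask how well such a model can do on $n$ independent normal observations of unit variance, when it may be chosen freely for each $n$. Let the mean alternate between $\delta$ and $-\delta$ on blocks of length $\ell$, with $\ell\delta^2=\lambda\log\log n$. If $\lambda<2$, every homogeneous model whose priors for the block means are symmetric and unimodal about zero misses the true partition at nearly all scales $\ell$ between $\log n$ and $\sqrt n/\log n$. If $\lambda>2$, one explicit model finds it approximately at all these scales. For a Hölder mean of exponent $\alpha<1/2$, and any priors for the block means, no homogeneous posterior contracts faster than $(\log\log n/n)^{\alpha/(2\alpha+1)}$, except on a set of exponents of dimension zero. The explicit model attains this rate. The restriction to $\alpha<1/2$ can be removed for polynomially bounded models, but not in general.

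## 1. Introduction.

Let $X_i=\mu_i+\xi_i$ for $1\le i\le n$, where the $\xi_i$ are independent $N(0,1)$. A product partition model draws a partition $\rho$ of $\{1,\dots,n\}$ into $b=b(\rho)$ intervals, or blocks, with probability

$$p(\rho)\propto\prod_{B\in\rho}c_B .$$

It then gives each block an independent *level* drawn from a prior $\pi_B$. The resulting step vector $\theta$ is the model's version of the mean $\mu$. The numbers $c_B\ge0$ are the *cohesions*.

Barry and Hartigan (1992), building on Yao (1984), take the change points from a stationary renewal process whose jump density decays like $m^k$, with $k<-2$. For a sufficiently diffuse normal level prior, they show that the posterior approximately finds the true partition when there is no change or one change. We ask how much more could be achieved by any cohesions that, like theirs, depend only on the length of an internal block.

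Suppose the true blocks have length about $\ell$ and the jumps have size about $2\delta$. Call $E=\ell\delta^2$ the *energy*, and call an interval $[2^j,2^{j+1})$ of lengths an *octave*. Theorems 1 and 4 show that at energy $\lambda\log\log n$, with $\lambda<2$, a model can be tuned to

$$(\log n)^{\lambda/2+o(1)}$$

octaves and no more. Here the level priors are symmetric and unimodal, and $\log n\le\ell\le\sqrt n/\log n$. Since there are of order $\log n$ octaves, the critical energy for serving all of them is $2\log\log n$.

The same limit governs the estimation of a Hölder mean of exponent $\alpha\le1$, for which the minimax rate is $n^{-\alpha/(2\alpha+1)}$. The Barry–Hartigan posterior loses at least the factor $(\log n)^{\alpha/(2\alpha+1)}$. We reduce $\log n$ to $\log\log n$, while keeping consistency for no change and for one change. For almost every $\alpha<1/2$, no choice of length-dependent cohesions and level priors reduces it further (Theorems 2, 5 and 6).

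The reason is that a renewal process forgets the scale of the preceding blocks. It must choose among the octaves again at every change point, and so it pays $\log\log n$ for every block. Section 7 shows that the loss disappears if the scale can be remembered, either through the positions of the change points or, for blocks longer than about $\sqrt n$, through the arithmetic of their lengths.

Earlier work on step function priors mainly gives upper bounds for particular priors. Scricciolo (2007) and Ročková and van der Pas (2020) obtain adaptive Hölder rates up to powers of $\log n$. For a step mean with $b$ blocks, van der Pas and Ročková (2017) and Martin and Shen (2017) bound the total squared error by quantities of the form $b\log(n/b)$. Hierarchical priors can avoid logarithmic losses [Gao, van der Vaart and Zhou (2020)]. We know of no earlier lower bound of this kind covering all renewal priors. The nearest analogue is the theorem of Cai (2008) that coordinatewise rules cannot adapt without a logarithmic loss.

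The value $2\log\log n$ also occurs as the detection threshold for a single change [Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023)]. That threshold binds every procedure. Ours comes from the form of the prior, and applies to signals whose total energy is a power of $n$.

We use the fractional moment device of Barry and Hartigan (1992), and the method of bounding a posterior by comparing prior masses [see Castillo (2008)]. The reading of a prior as a code follows Barron and Cover (1991). Sparse multiscale families of intervals are familiar from scanning problems [Arias-Castro, Donoho and Huo (2005)].

## 2. Homogeneous models.

Throughout, $T=\log n$, $L=\log\log n$, and $n$ is large. Models and true means may depend on $n$. We write $PY$ for an expectation, $\bar X_B$ for a block average, and $H_\rho$ for the orthogonal projection onto vectors constant on the blocks of $\rho$. The constants $C$ and $c>0$ may change from line to line. The partition with one block is $\rho_0$.

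A block is an *end block* if it contains $1$ or $n$, and is *internal* otherwise. We call a model

- *homogeneous* if $c_B$ and $\pi_B$ depend only on $|B|$ for internal $B$;
- *tame* if, for a fixed $C_0$, all cohesions are at most $n^{C_0}$, all end cohesions are at least $n^{-C_0}$, and each $\pi_B$ gives mass at least $n^{-C_0}$ to $[-n^{-1/2},n^{-1/2}]$;
- *normal* if every $\pi_B$ is $N(0,\sigma_0^2)$ for a fixed $\sigma_0>0$.

Let $g$ be a jump density with finite mean, and put $G(m)=\sum_{j\ge m}g(j)$. The associated stationary distribution on partitions has cohesion $g(m)$ for an internal block of length $m$, $G(m)$ for an end block of length $m<n$, and $\sum_{j\ge n}G(j)$ for the whole series. A *Barry–Hartigan prior* is the normal model of this form in which $g$ is fixed and $g(m)\sim cm^k$, with $k<-2$. It is homogeneous and tame.

The following lemma compares any homogeneous distribution with independent sampling of block lengths. We write $\prod'$ for a product over the internal blocks of $\rho$.

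**LEMMA 1.** *Let $Q$ be a product partition distribution with internal cohesions $w(|B|)$. There is a probability $q$ on $\{1,\dots,n\}$ such that*

$$Q(\rho)\le e^{\Delta}{\prod}'q(|B|)\qquad\text{for all }\rho,\tag{1}$$

*with $\Delta=O(\sqrt n\,T)$. If all cohesions are at most $n^{C_0}$ and all end cohesions are at least $n^{-C_0}$, then $q$ can be chosen so that $\Delta=O(T)$.*

PROOF. Multiplying every cohesion by $e^{-\zeta|B|}$ does not change $Q$. Put $D=\lfloor\sqrt n\rfloor$, and call a block short if its length is at most $D$. A partition has fewer than $\sqrt n$ blocks that are not short. So if $w$ vanishes on $[1,D]$, the uniform $q$ satisfies (1). Otherwise, rescale so that $\sum_{m\le D}w(m)=1$.

A renewal process with these jump probabilities must visit $(D,2D]$. Hence it visits some particular $r\in(D,2D]$ with probability at least $1/D$, and it visits $jr$ with probability at least $D^{-j}$.

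Among any $r$ integers, some nonempty subfamily has a sum divisible by $r$. Given $\rho$ with $Q(\rho)>0$, we can therefore remove a family $\mathcal R$ of short internal blocks, of total length $jr$ for some $j$, and leave fewer than $r$ short internal blocks. Then $j\le\sqrt n$, and at most $3\sqrt n$ internal blocks remain.

Form partitions by laying down the first block, the remaining internal blocks, any sequence of short blocks of total length $jr$, and the last block. Their probabilities sum to at least $D^{-j}Q(\rho)/\prod_{\mathcal R}w(|B|)$. Thus

$$Q(\rho)\le D^{\sqrt n}\prod_{\mathcal R}w(|B|).$$

Take $q(m)=(1-1/n)w(m)1\{m\le D\}+n^{-2}$. The last product is at most $e\,n^{6\sqrt n}\prod'q(|B|)$, which proves the first assertion.

Now assume the polynomial bounds. If $\sum w(m)\le1$, then

$$Q(\rho)\le Q(\rho)/Q(\rho_0)\le n^{3C_0}{\prod}'w(|B|),$$

and any probability $q\ge w$ will do.

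Otherwise choose $\zeta>0$ so that $q(m)=w(m)e^{-\zeta m}$ sums to one, and rescale all cohesions accordingly. Note that $e^\zeta\le\sum w(m)\le n^{C_0+1}$. Put $m_0=(C_0+3)T/\zeta$. With probability at least $1-1/n$, none of $n$ jumps drawn from $q$ exceeds $m_0$. On this event, a renewal process started at $1$ has a point in $[n-m_0,n)$. The total rescaled weight of all partitions is therefore at least

$$\tfrac12\,n^{-C_0}e^{-\zeta}\,n^{-C_0}e^{-\zeta m_0}\ge n^{-C}.$$

The rescaled weight of $\rho$ is at most $n^{2C_0}\prod'q(|B|)$, and (1) follows. □

Call an integer $\ell$ *admissible* if $T\le\ell\le\sqrt n/T$, or if the model is tame and $T\le\ell\le n/T^3$. Put $N=n/\ell$. For admissible $\ell$, Lemma 1 will always give $\Delta+T=O(N)$.

## 3. A lower bound for finding the partition.

Given $\ell$ and $E$, let $\delta=(E/\ell)^{1/2}$. The *square wave* $s$ equals $\delta$ at the first $\ell$ points, $-\delta$ at the next $\ell$, and so on. Thus $\|s\|^2=NE$.

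A partition is *$\varepsilon$-accurate* if it meets two conditions. It has at most $1+\varepsilon$ times the true number of change points, and at least a fraction $1-\varepsilon$ of the true change points lie within $\varepsilon\ell$ of one of its change points.

**THEOREM 1.** *Consider homogeneous models whose level priors are symmetric and unimodal about zero. Fix $0<\lambda<2\chi$. There are an $\varepsilon>0$ and, for each $n$, at most $3T^\chi$ exceptional octaves with the following property. If $\ell$ is admissible and lies in no exceptional octave, and $E=\lambda L$, then*

$$p(\rho\text{ is }\varepsilon\text{-accurate}\mid X)\to0\qquad\text{in }P_s\text{-probability}.$$

When $\lambda<2$ we may take $\chi<1$. The exceptional octaves are then a vanishing fraction of the admissible ones.

PROOF. For a block of length $m$, put

$$v_B=\int e^{-mt^2/2}\pi_B(dt),\qquad F_B=\int e^{mt\bar X_B-mt^2/2}\pi_B(dt).$$

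Symmetry gives $F_B\ge v_B$. Since $\pi_B$ is a mixture of centred uniform laws, $\int e^{-m(t-x)^2/2}\pi_B(dt)$ is largest at $x=0$. Hence $F_B\le v_Be^{m\bar X_B^2/2}$. If $Q$ has cohesions $c_Bv_B$, it follows that

$$p(\rho\mid X)\le Q(\rho)\exp(\|H_\rho X\|^2/2).\tag{2}$$

Take $q$ from Lemma 1. Declare $[2^j,2^{j+1})$ exceptional if $q[2^{j-1},2^{j+2})>T^{-\chi}$. There are at most $3T^\chi$ such octaves, and outside them $q[\ell/2,2\ell]\le T^{-\chi}$.

Let $\varepsilon<1/10$, and let $\mathcal A$ be the set of accurate partitions. Call an internal block *matched* if its ends lie within $\varepsilon\ell$ of two consecutive true change points.

There are $d\in[N-1,N)$ true change points. Given $\rho\in\mathcal A$, designate one of its change points within $\varepsilon\ell$ of each true one, where this is possible. At most $2\varepsilon d$ change points of $\rho$ are undesignated. Of the $d-1$ consecutive true pairs, at most $2\varepsilon d$ lack a designated point, and at most $2\varepsilon d$ have an undesignated point between their designated ones. So $\rho$ has between $(1-5\varepsilon)N$ and $N$ matched blocks, and at most $6\varepsilon N$ other blocks.

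Matched blocks have lengths in $[\ell/2,2\ell]$. Sum (1) over the length of the first block and over the number $j\le2N$ of internal blocks. This gives

$$Q(\mathcal A)\le e^\Delta n\sum_{j\le2N}2^jT^{-\chi(1-5\varepsilon)N}=e^{O(N)}T^{-\chi(1-5\varepsilon)N}.\tag{3}$$

Write $\|H_\rho X\|^2=Y_1+Y_2$, where $Y_1$ comes from the matched blocks. Let $\Omega$ be the event that

$$dP_s/dP_0\le e^{(1+\varepsilon)NE/2},\qquad\text{and}\qquad Y_1\le3NE,\quad Y_2\le25NT\quad\text{for all }\rho\in\mathcal A.$$

We check that $P_s\Omega\to1$. The first inequality holds with probability tending to one because $NE\to\infty$.

For the second, let $Z_r$ be the maximum of $|B|\bar\xi_B^2$ over all possible blocks matched to the $r$th true pair. Doob's inequality gives $PZ_r\le C$. Hence $Y_1\le2NE+2\sum Z_r=2NE+O_p(N)$, uniformly in $\rho$.

For the third, use $P\{\chi_b^2>y\}\le2^{b/2}e^{-y/4}$ and a union bound over at most $n^{2N}$ partitions. With probability tending to one, $\|H_\rho\xi\|^2\le12NT$ throughout $\mathcal A$, and then $Y_2\le2NE+24NT$.

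Under $P_0$, the variables $Y_1$ and $Y_2$ are independent chi-squares, with at most $N$ and $6\varepsilon N$ degrees of freedom. Hence

$$P_0\big[e^{(Y_1+Y_2)/2};\Omega\big]\le e^{O(N)}P_0\,e^{(1-1/E)Y_1/2+(1-1/T)Y_2/2}\le e^{O(N)}E^{N/2}T^{3\varepsilon N}.$$

Together with (2) and (3), this yields

$$P_s[p(\mathcal A\mid X);\Omega]\le\exp\big(NL\{(1+\varepsilon)\lambda/2+3\varepsilon-(1-5\varepsilon)\chi+o(1)\}\big).$$

The right side tends to zero if $\varepsilon$ is small enough. □

## 4. A lower bound for estimating the means.

We now allow arbitrary level priors and place no limit on surplus change points. Let $\Pi$ be the prior of a homogeneous model, and define

$$\tilde\Pi=Z_0^{-1}e^{-\|\theta\|^2}\Pi,\qquad Z_0=\int e^{-\|\theta\|^2}d\Pi .$$

This is again a homogeneous model, with cohesions $c_B\int e^{-|B|t^2}\pi_B(dt)$. Let $q$ satisfy (1) for its distribution on partitions, with $\Delta$ as in Lemma 1. Let $\nu$ be the joint law of a length $m$ drawn from $q$ and a level $t$ drawn from the internal level prior of $\tilde\Pi$ for that length.

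Put $K=E^2$. Call a pair $(m,t)$ *active* if $mt^2\ge1/K$. Let

$$U=\{\theta:\|\theta-s\|\le\|s\|/10\}.$$

**LEMMA 2.** *Suppose that $\ell$ is admissible, that $E\to\infty$, and that*

$$\nu\{\text{active},\ \ell/K<m<3\ell\}\le e^{-100E}\,\nu\{\text{active}\}.\tag{4}$$

*Then $p(U\mid X)\to0$ in $P_\mu$-probability, for any choice of $\mu\in U$.*

PROOF. We first reduce the claim to a bound on $\tilde\Pi(U)$. Let $\mathcal L_\theta=\exp(\langle\theta,X\rangle-\|\theta\|^2/2)$. Let $\bar\theta$ be the mean of $\tilde\Pi$, and write $\bar\theta=\|\bar\theta\|\eta$ with $\eta$ a unit vector. By Jensen's inequality,

$$\int\mathcal L_\theta\,d\Pi\ge Z_0\exp(\langle\bar\theta,X\rangle+\|\bar\theta\|^2/2)\ge Z_0\exp(-\langle\eta,X\rangle^2/2).$$

On the other hand,

$$P_\mu\int_U(\mathcal L_\theta/\mathcal L_\mu)\,d\Pi=\Pi(U)\le Z_0e^{1.21NE}\tilde\Pi(U).$$

Each of $\log\mathcal L_\mu$ and $\langle\eta,X\rangle^2/2$ is at most $(0.605+o_p(1))NE$. Therefore $p(U\mid X)\le O_p(1)e^{3NE}\tilde\Pi(U)$, and it is enough to prove

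$$\tilde\Pi(U)\le2n^2e^{\Delta-4NE}.\tag{5}$$

Fix the length of the first block and the number of internal blocks. There are at most $n^2$ choices. At the cost of a factor $e^\Delta$, inequality (1) lets us treat the internal blocks $(m_r,t_r)$ as independent draws from $\nu$, laid end to end. We bound the probability that they can be completed by end blocks to a vector in $U$.

Call a block short if $m\le\ell/K$, long if $m\ge3\ell$, and medium otherwise. Call a point $i$ bad if $|\theta_i-s_i|>\delta/2$. A vector $\theta\in U$ has the following properties.

- It has at most $0.04n$ bad points and at most $2KNE$ active blocks.
- Its long blocks cover at most $0.12n$ points, since $s$ takes each sign on at least a third of such a block.
- Every point of an inactive medium block is bad, since $(\ell/K)\delta^2/4\ge1/K$.
- Its end blocks that are not long, together with its short blocks that straddle a change of $s$, cover $o(n)$ points.

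In particular, partitions with fewer than three blocks do not contribute. There are two cases.

(i) *At least $N/24$ internal blocks are active and medium.* Successive active draws are independent, with law $\nu(\cdot\mid\text{active})$. By (4) and the binomial bound, the probability that $N/24$ or more of the first $2KNE$ are medium is at most

$$(48eKE\,e^{-100E})^{N/24}\le e^{-4NE}.$$

(ii) *Fewer than $N/24$ internal blocks are active and medium.* These blocks then cover at most $n/8$ points. We may assume that

$$\int m\,\mathrm{sgn}(t)1\{m\le\ell/K\}\,d\nu\le0,$$

since otherwise we can exchange the roles of the two signs. Put $Y_r=m_r\,\mathrm{sgn}(t_r)$ if block $r$ is short and begins at a point where $s>0$. Put $Y_r=0$ otherwise. Given the earlier blocks, $Y_r$ has nonpositive mean.

The set where $s>0$ has $(1/2+o(1))n$ points. By the listed properties, the positive $Y_r$ sum to at least $(0.5-0.04-0.12-0.125-o(1))n$. The negative $Y_r$ have total size at most $(0.04+o(1))n$. Thus $\sum Y_r\ge n/8$, while $\sum Y_r^2\le n\ell/K$.

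Let $u=K/(16\ell)$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the variable $\exp\sum(uY_r-u^2Y_r^2)$ has mean at most one. In the present case it is at least $e^{KN/256}$. So this case has probability at most $e^{-KN/256}\le e^{-4NE}$, and (5) follows. □

For $0<\alpha\le1$, let $\mathcal H^\alpha$ be the set of $\mu$ with $|\mu_i|\le1$ and $|\mu_i-\mu_j|\le(|i-j|/n)^\alpha$ for all $i,j$. The posterior *has rate $\varepsilon_n$ at $\alpha$* if

$$\sup_{\mu\in\mathcal H^\alpha}P_\mu\,p(\|\theta-\mu\|>\varepsilon_n\sqrt n\mid X)\to0 .$$

Put $r_n(\alpha)=(L/n)^{\alpha/(2\alpha+1)}$.

**THEOREM 2.** (a) *For any sequence of homogeneous models, the set of $\alpha\in(0,1/2)$ at which the posterior has a rate $o(r_n(\alpha))$ has Hausdorff dimension zero. For tame homogeneous models, the same holds on $(0,1]$.*

(b) *A Barry–Hartigan prior has a rate $o((T/n)^{\alpha/(2\alpha+1)})$ at no $\alpha\in(0,1]$.*

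PROOF. Given $E\to\infty$ with $E=O(T)$, take

$$\ell=\ell_n(\alpha)=\big\lceil(200^2En^{2\alpha})^{1/(2\alpha+1)}\big\rceil,\qquad\mu_i=s_i\min(1,200d_i/\ell),\tag{6}$$

where $d_i$ is the distance from $i$ to the nearest multiple of $\ell$. For each $\alpha$ in the stated range, this $\ell$ is eventually admissible. Also

$$|\mu_i-\mu_j|\le200\delta\min(1,|i-j|/\ell)\le(|i-j|/n)^\alpha,$$

so $\mu\in\mathcal H^\alpha$.

Since $\|\mu-s\|^2\sim\|s\|^2/300$, the ball of radius $\delta\sqrt n/30$ about $\mu$ lies in $U$. If (4) holds for infinitely many $n$, then Lemma 2, applied along these $n$, rules out every rate $o(\delta)$. Here $\delta$ is of order $(E/n)^{\alpha/(2\alpha+1)}$.

For (a), fix $\chi>0$ and take $E=\chi L/100$. When (4) fails, the interval $(\ell/K,3\ell)$ has mass greater than $T^{-\chi}$ under $\nu(\cdot\mid\text{active})$, a law that does not depend on $\ell$. A maximal disjoint family of such intervals has at most $T^\chi$ members. So every $\ell$ for which (4) fails lies within a factor $3K$ of one of at most $T^\chi$ numbers.

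Uniformly in $\alpha$,

$$\frac{\log\ell_n(\alpha)}T=\frac{2\alpha}{2\alpha+1}+O\Big(\frac{\log L}T\Big).$$

The set $A_n$ of exponents for which (4) fails is therefore covered by $T^\chi$ intervals of length $O(T^{-1}\log L)$. The exponents in (a) all lie in $\bigcup_{n_0}\bigcap_{n\ge n_0}A_n$, which has dimension at most $\chi$. Since $\chi$ is arbitrary, (a) follows.

For (b), take $E=\alpha T/1000$. The internal cohesions of $\tilde\Pi$ are $w(m)=g(m)(1+2m\sigma_0^2)^{-1/2}$, and their sum is at most a constant less than one. As in the proof of Lemma 1, we may obtain $q$ from $w$ by placing the missing mass at $m=1$. Then $\nu\{\text{active}\}\ge c$. Markov's inequality gives $\nu\{m>\ell/K\}\le CK/\ell$. Since $\ell\ge n^{2\alpha/3}$ and $e^{100E}=n^{\alpha/10}$, condition (4) holds for all large $n$. □

Averaging over partitions might make the posterior mean $\hat\theta$ more accurate than a draw from the posterior. Under a summability condition, it does not escape the bound. In a normal model, define the *net cohesions*

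$$a_B=c_B(1+|B|\sigma_0^2)^{-1/2},\qquad a(\rho)=\prod_{B\in\rho}a_B,$$

and write $a(m)$ for the value at an internal block of length $m$. Say that $\hat\theta$ has rate $\varepsilon_n$ at $\alpha$ if $\sup_{\mu\in\mathcal H^\alpha}P_\mu\{\|\hat\theta-\mu\|>\varepsilon_n\sqrt n\}\to0$.

**THEOREM 3.** *Consider tame homogeneous normal models such that, for a fixed $\gamma\in(0,1)$,*

$$\limsup_{n\to\infty}\ (1-\gamma)^{-1/2}\sum_m a(m)^\gamma<1.\tag{7}$$

*Then Theorem 2(a) holds for the rates of $\hat\theta$. So does Theorem 2(b), for a Barry–Hartigan prior satisfying (7).*

PROOF. Choose $\kappa>0$ so small that $\gamma'=\gamma(1+\kappa)<1$ and (7) still holds with the factor $(1-\gamma')^{-1/2}$. Given $\rho$ and $X$, the mean of $\theta$ has norm at most $\|H_\rho X\|$. By (2), tameness and Jensen's inequality,

$$\frac\kappa2\|\hat\theta\|^2\le O(T)+\log\sum_\rho a(\rho)e^{(1+\kappa)\|H_\rho X\|^2/2}.$$

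Now use $P\log Y\le\gamma^{-1}\log PY^\gamma$ and $(\sum y_i)^\gamma\le\sum y_i^\gamma$. With $C_1=\gamma'/(2-2\gamma')$, we obtain

$$\frac\kappa2P_\mu\|\hat\theta\|^2\le O(T)+\frac1\gamma\log\sum_\rho\prod_{B\in\rho}a_B^\gamma(1-\gamma')^{-1/2}e^{C_1|B|\bar\mu_B^2}.$$

For the mean (6), a block of length $m$ satisfies $m\bar\mu_B^2\le E\min(m/\ell,\ell/m)$. Suppose that

$$e^{C_1E}\sum_{\ell/K\le m\le K\ell}a(m)^\gamma\to0.\tag{8}$$

Then the resulting bounds on the internal factors sum over $m$ to at most a constant less than one. The end blocks contribute a factor at most $n^C$. Hence $P_\mu\|\hat\theta\|^2=O(T)=o(\|\mu\|^2)$, which rules out every rate $o(\delta)$. It suffices that (8) hold along a subsequence.

For (a), take $E=\chi L/(2C_1)$. Then (8) holds wherever its sum is at most $T^{-\chi}$, and the covering argument of Theorem 2 applies to the remaining $\ell$.

For (b), we have $a(m)\sim cm^{k-1/2}$ and $\sum a(m)^\gamma<\infty$. The sum in (8) is therefore at most a negative power of $n$, and (8) holds when $E$ is a small enough multiple of $T$. □

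Condition (7) follows from $\sigma_0^{-\gamma}(1-\gamma)^{-1/2}\sum(g(m)/\sqrt m)^\gamma<1$. This is the condition under which Barry and Hartigan prove consistency for no change in the normal case.

## 5. Cohesions that attain the bounds.

From now on the models are normal. Put $\tau=\sigma_0^{-2}$ and $h=h_\rho=H_\rho\mu-\mu$, and define

$$V(\rho)=a(\rho)\exp\big(\tfrac12\|H_\rho\xi\|^2+\langle h,\xi\rangle-\tfrac12\|h\|^2\big),\qquad J(\rho)=\frac\tau2\sum_{B\in\rho}\frac{|B|\bar X_B^2}{|B|+\tau}.$$

Expanding $\|H_\rho X\|^2$ shows that $p(\rho\mid X)\propto V(\rho)e^{-J(\rho)}$. For any comparison partition $\rho'$ with $a(\rho')>0$, it follows that

$$p(\rho\mid X)\le V(\rho)\,e^{J(\rho')}/V(\rho').\tag{9}$$

If all $|\mu_i|\le1$, then $PJ(\rho')\le\tau b(\rho')$. The next lemma is an oracle inequality of a standard kind [compare Leung and Barron (2006)].

**LEMMA 3.** *Let $0<\kappa\le1/4$, $\gamma=1-2\kappa$ and $M=(e/\kappa)^{1/2}$. Put $R(\rho)=\|h\|^2+\|H_\rho\xi\|^2+b$.*

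(a) *For every $\rho$,*

$$P\big(V(\rho)e^{\kappa R(\rho)/2}\big)^\gamma\le a(\rho)^\gamma M^be^{-\gamma\kappa\|h\|^2/2}.$$

(b) *If $\sum_\rho a(\rho)^\gamma M^b\le1$ and all $|\mu_i|\le1$, then, with $C=C(\kappa,\tau)$,*

$$P_\mu\int\|\theta-\mu\|^2p(d\theta\mid X)\le C\min_\rho\big\{\|h_\rho\|^2+b(\rho)-\log a(\rho)\big\}.$$

PROOF. The variables $\langle h,\xi\rangle$ and $\|H_\rho\xi\|^2$ are independent, with laws $N(0,\|h\|^2)$ and $\chi_b^2$. Since $1-\gamma(1+\kappa)\ge\kappa$, their moment generating functions give (a).

Given $\rho$ and $X$, the level of a block of length $m$ is normal, with mean $m\bar X_B/(m+\tau)$ and variance $1/(m+\tau)$. So the conditional mean of $\|\theta-\mu\|^2$ is at most $(2+\tau)R(\rho)$. By (9) and Jensen's inequality,

$$\frac\kappa2\sum_\rho R(\rho)p(\rho\mid X)\le\log\sum_\rho V(\rho)e^{\kappa R(\rho)/2}-\log V(\rho')+J(\rho').$$

The first term on the right has nonpositive expectation, by (a) and the hypothesis. The other two have total expectation at most $-\log a(\rho')+\|h_{\rho'}\|^2/2+\tau b(\rho')$. This proves (b). □

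We now construct the prior. Fix $0\le\chi\le1$ and $\beta>\chi$, and select any $O(T^\chi)$ octaves. Let $\mathcal G$ consist of the integers $\lfloor(1+1/L)^j\rfloor\le n/T^2$, $j\ge0$, that lie within a factor $L$ of a selected octave. Then $|\mathcal G|=O(T^\chi L^2)$. The *grid prior* has net cohesions

$$a_B=\begin{cases}T^{-\beta},&\text{if $B$ is internal and }|B|\in\mathcal G,\\ n^{-2},&\text{otherwise.}\end{cases}$$

Blocks of the first kind are *grid blocks*. The *full* grid prior selects all octaves up to $n$, and has $\beta>\chi=1$.

Choose $\kappa$ so small that $\gamma=1-2\kappa>1/2$ and $\gamma(1-\kappa)\beta>\chi$. Then

$$\omega:=\sum_m\max_{|B|=m}a_B^\gamma\le n^{1-2\gamma}+|\mathcal G|T^{-\gamma\beta}\to0,\qquad\sum_\rho a(\rho)^\gamma M^b\le\sum_{b\ge1}(M\omega)^b\le1.\tag{10}$$

Grid priors are homogeneous and tame, and they satisfy (7). So all three lower bounds apply to them.

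Fix $A\ge1$. Let $\mathcal F(\ell,E)$ consist of the first $n$ terms of those infinite step sequences that are bounded by one in absolute value, have block lengths in $[\ell,A\ell]$, and have absolute jumps in $[2\delta,2A\delta]$. This class contains the square wave when $\ell\ge E$.

**THEOREM 4.** *Take a grid prior, and let $E=\lambda L$ with $\lambda>2\beta$ fixed. Suppose that $\ell$ lies in a selected octave, that $T\le\ell\le n/T^3$, and that $\mu\in\mathcal F(\ell,E)$. Then, for every $\varepsilon>0$,*

$$p(\rho\text{ is }\varepsilon\text{-accurate}\mid X)\to1\qquad\text{in }P_\mu\text{-probability}.$$

Since $\beta$ may be any number above $\chi$, the boundary $\lambda=2\chi$ in Theorem 1 is exact.

PROOF. Decrease $\kappa$, if necessary, so that $\gamma\lambda>2\beta$. Let $b^*$ be the true number of blocks, so that $N/A\le b^*\le N+1$.

(i) *The cross term.* A *piece* is a nonempty intersection of a block of $\rho$ with a true block. The vector $h$ is constant on pieces, and it is nonzero on at most two pieces of any true block.

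Call a piece inner if it is neither the first nor the last in its block of $\rho$. An inner piece has length at least $\ell$. Any other piece either has $|h|\le2A\delta$, or adjoins an inner piece on which $h$ differs by at most $2A\delta$. Hence

$$\ell\sum_{\text{pieces}}h^2\le C(\|h\|^2+NE).$$

Let $Z_r$ be the maximum of $(\sum_I\xi_i)^2/\ell$ over subintervals $I$ of the $r$th true block. Doob's inequality gives $PZ_r\le C$. By the Cauchy–Schwarz inequality, uniformly in $\rho$,

$$\langle h,\xi\rangle\le C\Big(\sum Z_r\Big)^{1/2}(\|h\|^2+NE)^{1/2}\le\frac\kappa2\|h\|^2+o_p(NL).\tag{11}$$

(ii) *The cost of long blocks.* Rescale time so that every block of the infinite true sequence has length one. Let $x_B$ be the rescaled length of $B$. Then $|B|/(A\ell)\le x_B\le|B|/\ell$, and $\sum_Bx_B\ge b^*-1$.

Two rescaled times at distance one lie in adjacent true blocks. If both lie in $B$, the corresponding values of $h^2$ sum to at least $2\delta^2$. So the integral of $h^2$ over the rescaled block is at least $\delta^2(x_B-1)_+$. Each observation occupies rescaled length at most $1/\ell$, and therefore

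$$\sum_{i\in B}h_i^2\ge E(x_B-1)_+ .\tag{12}$$

(iii) *The sum over partitions.* Put

$$\Phi(\rho)=\tfrac12\|h\|^2+\beta L(b-b^*),\qquad\Lambda=(1-\kappa)\beta L-\sqrt L,$$

$$u_B=a_BT^{\kappa\beta}\exp\{\Lambda x_B-\beta L(x_B-1)_+\}.$$

By (11), (12) and $\gamma E/2\ge\beta L$, we have, uniformly in $\rho$,

$$V(\rho)e^{\kappa\Phi(\rho)}\le e^{o_p(NL)}\,T^{-\beta b^*}e^{\|H_\rho\xi\|^2/2}\prod_{B\in\rho}u_B.$$

The exponential in $u_B$ never exceeds $e^\Lambda$. It is at most $e^\beta$ if $|B|\le\ell/L$, and at most one if $|B|\ge\ell L$. Only $O(L^2)$ grid lengths lie between these limits. Therefore

$$\omega':=\sum_m\max_{|B|=m}u_B^\gamma\le n(n^{-2}T^\beta)^\gamma+C|\mathcal G|T^{-\gamma(1-\kappa)\beta}+CL^2e^{-\gamma\sqrt L}\to0.$$

The moment of order $\gamma$ of $\sum_\rho e^{\|H_\rho\xi\|^2/2}\prod u_B$ is at most $\sum_{b\ge1}\{\omega'(1-\gamma)^{-1/2}\}^b\le1$. It follows that

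$$\sum_\rho V(\rho)e^{\kappa\Phi(\rho)}\le e^{o_p(NL)}T^{-\beta b^*}.\tag{13}$$

(iv) *A comparison partition.* Let $t_1<t_2<\cdots$ be the true change points. Set $i_1=t_1$. Obtain $i_r$ by adding to $i_{r-1}$ the largest member of $\mathcal G$ that does not exceed $t_r-i_{r-1}$. By induction, $0\le t_r-i_r\le3A\ell/L$.

The resulting partition $\rho'$ has $b^*$ blocks. It satisfies $\|h_{\rho'}\|^2=O(NE/L)=O(N)$ and $a(\rho')\ge n^{-4}T^{-\beta b^*}$. Thus

$$J(\rho')-\log V(\rho')\le\beta Lb^*+O_p(N).$$

By (9) and (13), the posterior mean of $e^{\kappa\Phi}$ is at most $e^{o_p(NL)}$. Hence, for every $\eta>0$, we have $p(\Phi>\eta NL\mid X)\to0$ in probability.

(v) *Accuracy.* Suppose that $\Phi\le\eta NL$. Then $b\le b^*+\eta N/\beta$. Summing (12) gives $\|h\|^2\ge E(b^*-1-b)$, and so

$$(1/2-\beta/\lambda)\|h\|^2\le(\eta N+\beta)L .$$

We may assume $\varepsilon<1/2$. Apart possibly from the last, each true change point with no change point of $\rho$ within $\varepsilon\ell$ contributes at least $2\lfloor\varepsilon\ell\rfloor\delta^2\ge\varepsilon E$ to $\|h\|^2$. These contributions come from disjoint intervals. So at most $C(\eta N+1)/\varepsilon$ true change points are missed, and $\rho$ is $\varepsilon$-accurate when $\eta$ is small enough. □

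**THEOREM 5.** *For a full grid prior there is a constant $C$ such that, for all large $n$, all $\alpha\in(0,1]$ and all $\mu\in\mathcal H^\alpha$,*

$$P_\mu\|\hat\theta-\mu\|^2\le P_\mu\int\|\theta-\mu\|^2p(d\theta\mid X)\le Cn\,r_n(\alpha)^2 .$$

PROOF. The first inequality is Jensen's. For the second, let $y=(Ln^{2\alpha})^{1/(2\alpha+1)}$ and choose $m\in\mathcal G$ with $y/3\le m\le y$. Cut the series into blocks of length $m$, the last possibly shorter. This partition has

$$\|h\|^2\le n(m/n)^{2\alpha},\qquad b\le n/m+1,\qquad-\log a(\rho)\le\beta Ln/m+4T.$$

Each of these is $O(nr_n(\alpha)^2)$. Now apply (10) and Lemma 3(b). □

Theorems 4 and 5 also hold for an exactly stationary prior. For $1\le m\le n$, let $c(m)=a(m)(1+m\sigma_0^2)^{1/2}$ be given by the internal formula of the grid prior. Choose $\zeta$ so that $g(m)=c(m)e^{-\zeta m}$ sums to one. Since $g(n)\le1$, we have $e^{-\zeta j}\le n^2$ for $0\le j\le n$. After rescaling, the stationary prior with this jump density has the same internal cohesions, and its end cohesions $G(m)e^{\zeta m}$ lie in $[n^{-2},n^4]$. Each $\log a(\rho)$ therefore changes by $O(T)$, which is absorbed in both proofs.

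## 6. Consistency when there are few change points.

The grid prior makes some blocks very cheap. We check that this does not spoil consistency in the situations studied by Barry and Hartigan. Here the end blocks have their original net cohesion $n^{-2}$.

**THEOREM 6.** *Take a grid prior. Let $\mu$ have a fixed number $b^*\ge1$ of blocks, with fixed levels and change points $t_r$. Suppose that the end blocks have lengths of larger order than $\log n$, and that any internal blocks have lengths at least $cn$. Let $i_1<i_2<\cdots$ be the change points of $\rho$. Then, for every sequence $z_n\to\infty$,*

$$p\big(b=b^*\text{ and }|i_r-t_r|\le z_n\text{ for all }r\mid X\big)\to1\qquad\text{in }P_\mu\text{-probability}.$$

PROOF. Use the true partition as $\rho'$ in (9). It has $V(\rho')\ge n^{-2b^*}$ and $J(\rho')=O_p(1)$. By Lemma 3(a), a set of partitions has vanishing posterior probability if its contribution to

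$$\sum_\rho a(\rho)^\gamma M^be^{-\gamma\kappa\|h\|^2/2}$$

is $o(n^{-2\gamma b^*})$.

Choose an integer $W=o(n)$ with $W/T\to\infty$, such that every true block has length at least $2W$. Let $d_r$ be the distance from $t_r$ to the nearest change point of $\rho$, and let it be infinite if there is none. Then $\|h\|^2\ge c\sum_r\min(d_r,W)$. By (10), the partitions with some $d_r\ge W$ contribute at most $e^{-cW}$. Those with $b>T^{3/2}$ contribute at most $2^{1-T^{3/2}}$. Both sets are negligible.

In any remaining partition, choose a change point nearest to each $t_r$. These points cut the series into $b^*$ segments. Every segment contains a block of net cohesion $n^{-2}$. Indeed, the outer segments contain end blocks, and $T^{3/2}$ grid blocks cover only $o(n)$ points.

Fix the cutting points, and consider the divisions of one segment into $j$ blocks, at least one of which has net cohesion $n^{-2}$. The length of that block is determined by the lengths of the others. So the sum of $\prod(Ma_B^\gamma)$ over these divisions is at most

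$$jMn^{-2\gamma}(M\omega)^{j-1}.$$

Multiply over the segments, and sum over the cutting points against the factor $\exp(-c\sum d_r)$. The partitions with $b>b^*$ contribute $O(\omega)n^{-2\gamma b^*}$. Those with some $d_r>z_n$ contribute $O(e^{-cz_n})n^{-2\gamma b^*}$. Both are negligible. □

## 7. Two examples.

The hypotheses of Theorem 2(a) cannot be dropped. In both examples we apply Lemma 3 with $\kappa=1/4$, so that $\gamma=1/2$. The constant $z>0$ is small, and all cohesions not mentioned are zero.

**EXAMPLE 1 (Dependence on position).** For $1\le2^j<n$, let $\rho^{(j)}$ have its change points at the odd multiples of $2^j$. Give net cohesion $z$ to each block of these partitions. No two of them share a change point, so they are the only partitions of positive probability.

Since $b(\rho^{(j)})\ge n/2^{j+1}$, the hypothesis of Lemma 3(b) holds for small $z$. Choosing $2^j$ of order $n^{2\alpha/(2\alpha+1)}$ gives

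$$\sup_{\mu\in\mathcal H^\alpha}P_\mu\int\|\theta-\mu\|^2p(d\theta\mid X)\le Cn^{1/(2\alpha+1)}\tag{14}$$

for every $\alpha\in(0,1]$. Without homogeneity, then, no iterated logarithm is needed.

**EXAMPLE 2 (Arithmetic of lengths).** Let $D$ be the power of two in $(\sqrt n/4,\sqrt n/2]$, and put $d=\lfloor n/D\rfloor-2$. Then $d>D$ and $2D\le n-dD<3D$. Assign net cohesions as follows:

- $1$ to the last block $\{n\}$;
- $2^j$ to an internal block of length $1+d2^j$, for $j\ge0$;
- $(zr/D)^r$ to the first block of length $n-dD-r-1$, for $r=1,2,4,\dots,D$.

This model is homogeneous. If the first block has index $r$, the internal blocks have total length $dD+r$. Their number is at most $D$ and is congruent to $r$ modulo $d$, so it equals $r$.

Write the internal lengths as $1+d2^{j_i}$, and put $y_i=2^{j_i}r/D$. Then $\sum y_i=r$, and hence

$$a(\rho)=z^r\prod_{i=1}^ry_ie^{1-y_i}.$$

The sum $S$ of $(ye^{1-y})^{1/2}$ over all integer powers $y$ of two is finite. Therefore, for small $z$,

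$$\sum_\rho a(\rho)^{1/2}M^b\le M^2\sum_{r\ge1}(MS\sqrt z)^r\le1 .$$

The partition with all $y_i=1$ has $r+2$ blocks, each of length at most $2n/r$, and it has $a(\rho)=z^r$. When $\alpha\ge1/2$ we can take $r$ of order $n^{1/(2\alpha+1)}$. So (14) holds for every $\alpha\in[1/2,1]$, and the endpoint $1/2$ in Theorem 2(a) is exact.

## 8. Choosing the cohesions.

The criterion of Yao (1988) subtracts $\log n$ from the log likelihood for each change point. A Barry–Hartigan prior subtracts about $(1/2-k)\log m$ for an internal block of length $m$. The full grid prior subtracts $2\log n$ for most blocks, but only $\beta\log\log n$ for a thin set of lengths. The expensive blocks place isolated changes precisely, and the cheap ones follow long runs of weak changes. Theorems 1 and 2 show that, in the ranges stated, no other homogeneous choice improves the resulting threshold or rate.

Some questions remain open. Theorem 1 counts surplus change points as errors, and we have not found the sharp constant when a bounded multiple of the true number is allowed. The lower bound for the posterior mean uses (7), although the bound for the posterior distribution does not. Theorem 4 requires comparable block lengths and comparable jumps. Finally, the grid prior depends on $n$, and the variance of the observations is known throughout.
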